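# An integral test for the coverage of adaptive credible intervals for linear functionals

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study credible intervals in the inverse Gaussian white noise model when one posterior distribution serves all linear functionals of a given order. The intervals may exceed the minimax length, at every regularity, by a nondecreasing factor $D_n$. We show that their coverage is governed by the series $\sum_n \log D_n/(n\log^2 n)$. If it converges, every Bayes or empirical Bayes method fails along the whole sequence of sample sizes: for a suitable random polished tail truth and functional, the coverage tends to zero as $n\to\infty$. If it diverges, one posterior covers each functional of every truth, without self-similarity, outside a set of sample sizes over which the series is finite. Under a restriction on the regularity, which is void for point evaluations, this posterior comes from a fixed prior. For self-similar truths the same prior gives honest intervals of minimax length.

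## 1 Introduction

A posterior distribution is computed once and then provides an error bar for any quantity that the user asks about. In nonparametric models these error bars should shrink at the rate permitted by the unknown regularity of the truth, and they should cover. We determine how far these requirements are compatible for linear functionals.

By the results of Low [14] and Cai and Low [6], confidence intervals of adaptive length cannot be honest over a full scale of regularity classes. The usual remedy is to remove some truths, by assuming self-similarity [15, 8, 5, 1] or the weaker polished tail condition [20]. Under such conditions adaptive credible balls and bands are confidence sets [20, 3, 16, 18].

Linear functionals cause a further difficulty. For a truth of regularity $\beta$, the best Gaussian prior has regularity $\beta-1/2$ [12], whereas the marginal likelihood selects $\beta$ [11]. Szabó [19] therefore studied the empirical Bayes posterior with the estimated regularity lowered by $1/2$. He obtained coverage and optimal length for self-similar truths. He also exhibited a lacunary truth for which the coverage tends to zero along a sparse subsequence, and he expected hierarchical Bayes methods to fail as well. In his simulations good and bad sample sizes alternate. This raises two questions. Can a better posterior confine the failures to rare sample sizes, or to lacunary truths? And can Bayes' rule produce the shift by $1/2$ by itself?

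We answer both. Allow the intervals to be $D_n$ times longer than the minimax length. Then coverage of all truths at most sample sizes is possible if and only if
$$
\sum_{n\ge3}\frac{\log D_n}{n\log^2n}=\infty. \tag{1}
$$
Thus $D_n=n^{1/\log\log n}$ suffices, while $D_n=n^{1/(\log\log n)^{1.01}}$ does not, and neither does any power of $\log n$.

The negative half holds for every data-dependent distribution, under every weighting of the sample sizes, and for polished tail truths. It is not a consequence of Low's theorem, since intervals tuned separately to each functional cover the same truths at all large $n$ with $D_n=\sqrt{\log n}$. For the positive half we construct a prior, depending neither on $n$ nor on the functional, in which the low frequencies set the variances of the high ones. Its posterior performs the shift by $1/2$ automatically.

The closest precedent for the negative result is the plug-in problem of Bickel and Ritov [4]; see also [17]. They show that a globally rate-optimal estimator cannot be efficient for a very large class of functionals. Related conflicts between loss functions are studied in [7, 9]. Here no global accuracy is required. Our proof uses Ingster's random sign bound [10] and Ball's cube slicing theorem [2]. Extrapolating the regularity from low frequencies is the idea behind the self-similarity literature, and the shift is due to [12, 11, 19]. To our knowledge the criterion (1), the lower bound along the whole sequence, and the prior are new.

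Section 2 introduces the model and the prior and states the results. Sections 3 and 4 prove the two theorems, Section 5 proves their corollaries, and the Appendix contains two lemmas.

## 2 Main result

We observe
$$
X_i=\kappa_i\theta_{0,i}+n^{-1/2}Z_i,\qquad i=1,2,\ldots,
$$
where the $Z_i$ are independent standard normal variables and the known $\kappa_i$ satisfy $C^{-1}i^{-p}\le\kappa_i\le Ci^{-p}$ for some $p\ge0$. We write $Y_i=X_i/\kappa_i$. The truth belongs to a hyperrectangle
$$
\Theta^\beta(M)=\{\theta:\theta_i^2\le Mi^{-1-2\beta}\text{ for all }i\},\qquad\beta\in[\beta_-,\beta_+],
$$
where $M$ and $\beta_-<\beta_+$ are fixed and $\beta$ is unknown.

Following [20], a sequence has a *polished tail* if, for some constants $L_0,\varrho,N_0$,
$$\sum_{i\ge N}\theta_i^2\le L_0\sum_{i=N}^{\varrho N}\theta_i^2\qquad\text{for all }N\ge N_0.$$
The *self-similar* class $\Theta_s^\beta(M)$ consists of the $\theta\in\Theta^\beta(M)$ with $\sum_{i=N}^{\varrho N}\theta_i^2\ge c_0MN^{-2\beta}$ for all $N\ge N_0$, where $c_0,\varrho,N_0$ are fixed.

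### 2.1 Linear functionals

Let $I_j=\{2^j,\ldots,2^{j+1}-1\}$ for $j\ge0$. Fix $R\ge2$ and $q<p$. Let $\mathcal L$ be the class of functionals $L\theta=\sum_il_i\theta_i$ with
$$
|l_i|\le Ri^{-1/2-q}\ \text{ for all }i,\qquad \sum_{i\in I_j}i^{1+2q}l_i^2\ge R^{-2}2^j\ \text{ whenever }2^j\ge R.
$$
This is a dyadic version of the self-similar functionals of [19]. For $q=-1/2$ it contains all point evaluations in the trigonometric basis.

We assume throughout that $\beta_->\max(0,-q)$. The minimax rate for $L\theta_0$ over $\Theta^\beta(M)$ is $n^{-\rho(\beta)}$ (see [12, 19]), where
$$
\rho(\beta)=\frac{\beta+q}{2\beta+2p}.
$$
We use the notation
$$
t=\log_2n,\qquad d=p-q>0,\qquad\sigma_x=2^{xd}/\sqrt n.
$$
Note that $n^{-\rho(\beta)}=\sigma_x$ at $x=t/(2\beta+2p)$. Constants in $\lesssim$ and $\asymp$ depend only on the fixed parameters, and inequalities are meant for large $n$. All $O_P$ and $o_P$ statements are uniform in $\beta$, $\theta_0$ and $L$.

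### 2.2 Bayesian approach

A *system of credible intervals* consists of Markov kernels $Q_n(\cdot\mid X)$ on $\mathbb R^{\mathbb N}$, not depending on $L$, and intervals $C_n^L$ with endpoints measurable in $(X,L)$. We require that for every $L\in\mathcal L$, almost surely,
$$
Q_n\Big(\theta:\sum_il_i\theta_i\text{ converges to a point of }C_n^L\ \Big|\ X\Big)\ge\frac12. \tag{2}
$$
This includes Bayes, empirical Bayes and variational posteriors, with priors that may depend on $n$, and with any enlargement of the intervals. Taking $Q_n$ to be a point mass, it also includes all intervals built around one plug-in estimator.

Let $D_n\ge2$ be nondecreasing. The system is *adaptive up to $D_n$* if
$$
|C_n^L|=O_P\big(D_nn^{-\rho(\beta)}\big)\qquad\text{for }\beta\in[\beta_-,\beta_+],\ \theta_0\in\Theta^\beta(M),\ L\in\mathcal L.
$$
Coverage always refers to one functional at a time:
$$
\operatorname{cov}_n(\theta_0,L)=P_{\theta_0}(L\theta_0\in C_n^L).
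$$

To define the prior, fix a smooth function $\chi:\mathbb R\to[0,1]$ that equals one on $[-1,1]$ and vanishes outside $(-2,2)$. We measure the regularity of the first $k$ blocks of a sequence by
$$
\beta_k(\theta)=\beta_-+\int_{\beta_-}^{\beta_+}\prod_{i<2^k}\chi\big(\theta_i\,i^{1/2+u}/\sqrt M\big)\,du. \tag{3}
$$
For a small constant $\epsilon\in(0,1)$, the prior $\Pi$ generates the blocks in turn. Given the earlier blocks,
$$
\theta_i\overset{\text{ind}}{\sim}N\big(0,4^{-jb_j(\theta)}\big)\quad(i\in I_j),\qquad b_j(\theta)=\beta_{\lfloor\epsilon j\rfloor}(\theta). \tag{4}
$$
The variance is of order $i^{-2b_j}$, that of a Gaussian prior of regularity $b_j-1/2$. We use this prior when
$$
\beta_->\max(1/2,\ 1+q-2p). \tag{5}
$$
Condition (5) is automatic if $q\le-1/2$ or $\beta_-\ge1$. Under it, $\Pi$ lives on $\ell_2$, and $\sum_il_i\theta_i$ converges almost surely, being a martingale bounded in $L^2$.

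If (5) fails we use an empirical Bayes version. For constants $0<a<A$, put independent $N(0,4^{-jb})$ priors on the coordinates in the blocks $j<\lceil At\rceil$, and set the other coordinates to zero. Then substitute $b=\beta_{\lfloor at\rfloor}(Y)$ in the posterior.

In either case fix $\gamma\in(0,1/2]$. Let $\hat c_n^L$ and $\hat r_n^L$ be the midpoint and half-length of the equal-tailed $(1-\gamma)$ posterior interval for $L\theta$. For $D\ge1$ put
$$
\hat C_n^L(D)=[\hat c_n^L-D\hat r_n^L,\ \hat c_n^L+D\hat r_n^L].
$$

### 2.3 Negative results

**Theorem 1.** *Suppose that the series in (1) converges. There is a probability measure $\pi$ on $\Theta^{\beta_-}(M)\times\mathcal L$, concentrated on truths that have a polished tail with common constants, such that every system of credible intervals that is adaptive up to $D_n$ satisfies*
$$
\int\operatorname{cov}_n(\theta_0,L)\,d\pi(\theta_0,L)\to0\qquad(n\to\infty).
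$$
*If $\log D_n=O((\log n)^c)$ for some $c<1$, then moreover*
$$
\frac1{\log N}\sum_{n\le N}\frac{\operatorname{cov}_n(\theta_0,L)}n\to0\qquad\text{for }\pi\text{-almost every }(\theta_0,L).
$$

The measure $\pi$ depends neither on $n$ nor on the system. The second assertion gives fixed pairs $(\theta_0,L)$ whose coverage tends to zero along a set of sample sizes of logarithmic density one. The truths have no gaps: $|\theta_{0,i}|$ is of order $i^{-1/2-\beta_i}$ for a slowly decreasing sequence $\beta_i$.

In particular, the intervals of any hierarchical prior are either too long or fail in this way. The next result shows that the cause is the use of a single distribution in (2).

**Proposition 1.** *There are intervals, tuned separately to each $L\in\mathcal L$, that have length $O_P(\sqrt{\log n}\,n^{-\rho(\beta)})$ on every $\Theta^\beta(M)$ and whose coverage tends to one uniformly over a set of $\pi$-measure one.*

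### 2.4 Coverage with and without self-similarity

The behaviour of $\hat C_n^L(D)$ is controlled by the drop in regularity between the frequencies $n^a$ and $n^A$,
$$
\Delta_n(\theta_0)=\beta_{\lfloor at\rfloor}(\theta_0)-\beta_{\lceil At\rceil}(\theta_0)\ge0.
$$

**Theorem 2.** *Assume (5) and let $\epsilon$ be small enough. There are constants $0<a<A$ and $K$ such that the posterior of the prior (4) satisfies*
$$
\hat r_n^L=O_P\big(n^{-\rho(\beta)}\big),\qquad\frac{|\hat c_n^L-L\theta_0|}{\hat r_n^L}=O_P\big(n^{K\Delta_n(\theta_0)}\big),
$$
*uniformly in $\beta\in[\beta_-,\beta_+]$, $\theta_0\in\Theta^\beta(M)$ and $L\in\mathcal L$. Without (5), the same holds for the empirical Bayes posterior with $A=1/(\beta_-+q)$ and $a$ small enough.*

The two theorems give the integral test. For weights $\nu_n\ge0$ with $\sum_n\nu_n=\infty$, define the average coverage
$$
\overline{\operatorname{cov}}_N(\theta_0,L)=\sum_{n\le N}\nu_n\operatorname{cov}_n(\theta_0,L)\Big/\sum_{n\le N}\nu_n.
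$$

**Corollary 1.** *The following are equivalent.*

*(a) Condition (1) holds.*

*(b) For some system that is adaptive up to $D_n$ and some weights, $\overline{\operatorname{cov}}_N\to1$ uniformly on $\Theta^{\beta_-}(M)\times\mathcal L$.*

*(c) For some such system and weights, $\liminf_N\overline{\operatorname{cov}}_N(\theta_0,L)>0$ for every polished tail $\theta_0\in\Theta^{\beta_-}(M)$ and every $L\in\mathcal L$.*

*More precisely, under (1) the intervals $\hat C_n^L(D_n)$ are adaptive up to $D_n$, and there are sets $E(\theta_0)\subset\{3,4,\ldots\}$ such that*
$$
\sup_{\theta_0\in\Theta^{\beta_-}(M)}\ \sum_{n\in E(\theta_0)}\frac{\log D_n}{n\log^2n}<\infty,\qquad\inf_{\theta_0:\,n\notin E(\theta_0)}\ \inf_{L\in\mathcal L}\operatorname{cov}_n(\theta_0,L)\to1. \tag{6}
$$

The prior does not depend on $(D_n)$, so one prior works for every sequence satisfying (1). It also gives a fully Bayesian counterpart of the positive result of [19].

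**Corollary 2.** *For every $\eta>0$ there is a constant $D$ such that the intervals $\hat C_n^L(D)$, which have minimax length, satisfy*
$$
\liminf_{n\to\infty}\ \inf_{\beta\in[\beta_-,\beta_+]}\ \inf_{\theta_0\in\Theta_s^\beta(M)}\ \inf_{L\in\mathcal L}\operatorname{cov}_n(\theta_0,L)\ge1-\eta.
$$

Theorem 1 uses the richness of $\mathcal L$ and makes no assertion about point evaluations alone. We do not know whether (5) is needed for a fixed prior. Corollary 1 does not require it.

## 3 Proof of Theorem 1

To be accurate for an unknown functional, a draw from $Q_n$ must retain the noisy observations up to a certain frequency and discard them afterwards. We let this frequency depend on a part of the truth that cannot be detected without knowing the functional.

**Construction of $\pi$.** Put
$$
\omega=2\beta_++2p,\qquad\lambda=\Big(1+\frac1{4\omega}\Big)^{1/4},\qquad h(x)=\log_2D_{\lceil2^x\rceil}+\sqrt x.
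$$
The function $h$ is nondecreasing, and by assumption $\int_1^\infty h(x)x^{-2}dx<\infty$. Hence $h(x)=o(x)$ and $\sum_k\lambda^{-k}h(\omega\lambda^{k+3})<\infty$. We can therefore choose positive $\delta_1,\delta_2,\ldots$ with
$$
\frac{h(\omega\lambda^{k+3})}{\lambda^k\delta_k}\to0,\qquad\sum_k\delta_k\le\min\Big\{\frac18,\ \beta_+-\beta_-,\ \frac{\min(\beta_-,\beta_-+q)\log\lambda}2\Big\}. \tag{7}
$$
If $\log D_n=O((\log n)^c)$ with $c<1$, we take $\delta_k$ to be a small multiple of $k^{-2}$.

Take independent variables: $U_k$ uniform on $[0,1]$, $\xi_j$ and $\zeta_i$ uniform on $[1/2,1]$, and symmetric signs $e_i$. With $\psi(y)=\min(1,\max(y,0))$, define
$$
\beta(x)=\beta_+-\sum_{k\ge1}\delta_kU_k\,\psi(\log_\lambda x-k),\qquad\beta(0)=\beta_+.
$$
Let $\pi$ be the law of the pair given by
$$
\theta_{0,i}=\sqrt M\,2^{-1/2-\beta_+}\,\xi_je_i\,2^{-j(1/2+\beta(j))}\quad(i\in I_j),\qquad l_i=\zeta_ie_i\,i^{-1/2-q}.
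$$
Then $L\in\mathcal L$, and $|\theta_{0,i}|\le\sqrt Mi^{-1/2-\beta(j)}$ for $i\in I_j$. In particular $\theta_0\in\Theta^{\beta_-}(M)$.

Since $-\max_k\delta_k/\log\lambda\le x\beta'(x)\le0$, (7) gives, almost everywhere,
$$
\beta_-/2\le(x\beta(x))'\le\beta_+,\qquad\big(x(\beta(x)+q)\big)'\ge(\beta_-+q)/2. \tag{8}
$$
The block energies $\sum_{I_j}\theta_{0,i}^2\asymp4^{-j\beta(j)}$ thus decay geometrically. Hence $\theta_0$ has a polished tail with $\varrho=4$, $N_0=1$ and a nonrandom $L_0$.

Write $a_x=2^{-x(\beta(x)+q)}$ and $m_i=\sqrt n\kappa_i|\theta_{0,i}|$. Then
$$
\sum_{i\in I_j}l_i\theta_{0,i}=\xi_j\tilde a_j,\qquad m_i^2\asymp2^{-j}a_j^2/\sigma_j^2\quad(i\in I_j), \tag{9}
$$
where $\tilde a_j\asymp a_j$ is a function of $(U,\zeta)$.

Fix a large $n$ and abbreviate $h=h(t)$. Let $J$ be the unique real solution of $2J(\beta(J)+p)=t$. Then $a_J=\sigma_J$ and $J\ge t/\omega$. Define the nonrandom integer $k$ by
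$$\lambda^{k+2}\le t/\omega<\lambda^{k+3}.$$

**Step 1: the blocks $j\ge\lambda^k$ are undetectable.** By (7), $1+4\beta(j)+4p\ge2\omega+1/2=2\omega\lambda^4$. Therefore
$$
\sum_{j\ge\lambda^k}\sum_{i\in I_j}m_i^4\lesssim n^2\sum_{j\ge\lambda^k}2^{-2\omega\lambda^4j}\lesssim n^{2-2\lambda}. \tag{10}
$$
Given $(U,\xi)$, the $\sqrt nX_i$ are independent with laws $\frac12N(m_i,1)+\frac12N(-m_i,1)$. The likelihood ratio of this law to $N(0,1)$ has second moment $\cosh(m_i^2)\le\exp(m_i^4/2)$.

Consequently, replacing the observations in any collection of blocks $j\ge\lambda^k$ by pure noise changes their conditional law given $(U,\xi)$ by $O(n^{1-\lambda})$ in total variation.

**Step 2: the interval is short.** Let $\theta_0'$ be $\theta_0$ with the blocks $j>J+h$ set to zero. For $j\ge J$ we have $a_j/\sigma_j\le2^{-d(j-J)}$. By (9), the total variation distance between $P_{\theta_0}$ and $P_{\theta_0'}$ is therefore $O(2^{-dh})$.

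Moreover $\theta_0'\in\Theta^{\beta^\circ}(M)$ for $\beta^\circ=\beta(J+h)$. Since $t/(2\beta^\circ+2p)\le J+h$, we have $n^{-\rho(\beta^\circ)}\le\sigma_{J+h}$. As $2^h/D_n\to\infty$, adaptivity implies that
$$
|C_n^L|\le r:=2^{(1+d)h}\sigma_J
$$
with $P_{\theta_0}$-probability tending to one, uniformly in $(U,\xi,\zeta,e)$.

Draw $\theta\sim Q_n(\cdot\mid X)$ using independent randomness, and let $\mathbb P$ be the joint law of all variables. Let $S$ be the event that $L\theta$ converges and $|L\theta-L\theta_0|\le r$. By (2),
$$
\operatorname{cov}_n(\theta_0,L)\le2\,\mathbb P(S\mid U,\xi,\zeta,e)+o(1), \tag{11}
$$
with a nonrandom $o(1)$. It remains to bound $\mathbb P(S)$.

By (8), we can take $H$ to be a constant multiple of $h$ such that
$$
r\le2^{-h}\sigma_{J+H},\qquad r\le2^{-h}a_{J-H}. \tag{12}
$$
Define the cut-off of the draw by
$$
N_j^2=\sum_{i\in I_j}i^{-1-2q}\theta_i^2,\qquad\tilde J=\sup\{j:N_j>2^{-h/2}\sigma_j\}\in[0,\infty],
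$$
with $\sup\emptyset=0$. We consider three ranges of $\tilde J$.

**Step 3: the cut-off is too high.** Since $Q_n$ does not depend on $L$, the sequence $\zeta$ is independent of $(U,\xi,e,X,\theta)$. Condition on the latter variables and suppose that $\tilde J>J+H$. Let $j$ be the first index above $J+H$ with $N_j>2^{-h/2}\sigma_j$.

The analogue of $N_j$ for $\theta_0$ is of order $2^{-j/2}a_j\le2^{-j/2}\sigma_j$. This is $o(2^{-h/2}\sigma_j)$, because $j\ge t/\omega$ and $h=o(t)$. So the vector
$$v_i=e_ii^{-1/2-q}(\theta_i-\theta_{0,i}),\qquad i\in I_j,$$
has Euclidean norm at least $2^{-h/2-1}\sigma_j$.

Condition also on the $\zeta_i$ with $i\notin I_j$. Then either $L\theta$ diverges, or $L\theta-L\theta_0$ equals a constant plus $\sum_{I_j}\zeta_iv_i$. Every hyperplane section of the unit cube has volume at most $\sqrt2$ [2], so this sum has a density bounded by $2\sqrt2/\|v\|$. By (12),
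$$
\mathbb P(S,\ \tilde J>J+H)\lesssim2^{-h/2}. \tag{13}
$$

**Step 4: the cut-off is too low.** Condition on $U$ throughout this step, and let $j=\lfloor J-H\rfloor$. Since $H=o(t)$, we have $j\ge\lambda^k$. Decompose
$$
L\theta-L\theta_0=T+\Gamma-\xi_j\tilde a_j,\qquad T=\sum_{i\notin I_j}l_i(\theta_i-\theta_{0,i}),\qquad\Gamma=\sum_{i\in I_j}l_i\theta_i,
$$
where we put $T=0$ if its series diverges.

Given $(U,\xi,\zeta,X,\theta)$, the signs $e_i$ are independent with means $\tanh(m_i\sqrt nX_i)$. By the Cauchy–Schwarz inequality, the conditional second moment of $\Gamma$ is at most
$$N_j^2\Big(1+\sum_{i\in I_j}m_i^2\,nX_i^2\Big).$$
By (10), $\mathbb E(nX_i^2\mid U,\xi)=1+m_i^2\le2$ on $I_j$. On $\{\tilde J<j\}$ we have $N_j^2\le2^{-h}\sigma_j^2$. Using (9) and $\sigma_j\le a_j$, we obtain
$$
\mathbb E\big(\Gamma^2\mathbf 1\{\tilde J<j\}\mid U\big)\lesssim2^{-h}(\sigma_j^2+a_j^2)\lesssim2^{-h}a_j^2.
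$$
Hence $|\Gamma|\le2^{-h/4}a_j$ on $\{\tilde J<j\}$, outside an event of probability $O(2^{-h/2})$. If $S$ also occurs, then (12) gives
$$
|\xi_j-T/\tilde a_j|\lesssim2^{-h/4}. \tag{14}
$$

The ratio $T/\tilde a_j$ is a function of $(X_i)_{i\in I_j}$ and of variables that are independent of $(\xi_j,(X_i)_{i\in I_j})$. These variables are $\zeta$, the randomness used to draw $\theta$, and the truth and observations outside $I_j$. Replace $(X_i)_{i\in I_j}$ by pure noise. By Step 1 the joint law of $(\xi_j,T/\tilde a_j)$ changes by $O(n^{1-\lambda})$, and its two components become independent. Since $\xi_j$ has a bounded density, (14) then has probability $O(2^{-h/4})$. Thus
$$
\mathbb P(S,\ \tilde J<\lfloor J-H\rfloor)\lesssim2^{-h/4}+n^{1-\lambda}. \tag{15}
$$

**Step 5: the right cut-off cannot be guessed.** In the remaining case $|\tilde J-J|\le H+1$. Condition on $\xi$ and on all $U_{k'}$ with $k'\ne k$. The variable $U_k$ affects only the blocks $j>\lambda^k$, and $\tilde J$ is a randomized function of $X$. By Step 1, the law of $(U_k,\tilde J)$ is within $O(n^{1-\lambda})$ of a product law.

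Let $J<J'$ correspond to the values $u<u'$ of $U_k$, and write $f_u(x)=x(\beta(x)+p)$ when $U_k=u$. We have $f_u(J)=f_{u'}(J')=t/2$ and $J'\ge\lambda^{k+1}$. By (8),
$$
\frac\omega2(J'-J)\ge f_u(J')-f_u(J)=f_u(J')-f_{u'}(J')=\delta_k(u'-u)J'\ge\frac{\delta_kt}\omega(u'-u).
$$
So $J$ falls in any given interval of length $2H+2$ with conditional probability $O(h/(\delta_kt))$. Together with (13) and (15), this yields
$$
\mathbb P(S)\lesssim2^{-h/4}+n^{1-\lambda}+\frac h{\delta_kt}. \tag{16}
$$
The right side tends to zero by (7) and the definition of $k$. The first assertion now follows from (11).

For the second assertion, $\delta_k\asymp(\log t)^{-2}$, so (16) is $O(t^{-c'})$ for some $c'>0$. Hence
$$\sum_{n\ge3}\frac{\mathbb P(S\mid U,\xi,\zeta,e)}{n\log n}$$
has finite expectation and is almost surely finite. Kronecker's lemma and (11) complete the proof. ∎

**Proof of Proposition 1.** We use a simple form of Lepski's method [13]. Let $T_j=\sum_{I_j}l_i\theta_{0,i}$ and $\hat T_j=\sum_{I_j}l_iY_i$. The difference is centred normal with standard deviation $O(\sigma_j)$. With probability tending to one, therefore,
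$$|\hat T_j-T_j|\le\sigma_j\sqrt{\log n}\qquad\text{for all }j\le\lceil t/(2\beta_-+2p)\rceil.$$
We work on this event. Let $\hat J$ be the first $j$ with $|\hat T_j|\le2\sigma_j\sqrt{\log n}$, and take the interval
$$\sum_{j<\hat J}\hat T_j\pm K_0\,\sigma_{\hat J}\sqrt{\log n}.$$

On $\Theta^\beta(M)$ we have $|T_j|\lesssim2^{-j(\beta+q)}$. Hence $\hat J\le\lceil t/(2\beta+2p)\rceil$, which gives the length. For the pairs constructed above, (8) and (9) give
$$\sum_{j\ge\hat J}T_j\lesssim T_{\hat J}\le3\sigma_{\hat J}\sqrt{\log n}.$$
The stochastic error is also $O(\sigma_{\hat J}\sqrt{\log n})$. So the interval covers if the constant $K_0$ is large. ∎

## 4 Proof of Theorem 2

Let $A\ge1/(\beta_-+q)$, and write
$$
\bar J=\lceil At\rceil,\qquad\underline\beta=\beta_{\bar J}(\theta_0),\qquad\Delta=\Delta_n(\theta_0),\qquad r=n^{-\rho(\underline\beta)}.
$$
For an integer $k$ chosen below, call block $j$ *low* if $j<k$, *middle* if $k\le j<\bar J$, and *high* otherwise. Split $L=L_{\rm lo}+L_{\rm mid}+L_{\rm hi}$ accordingly. By the choice of $A$, $|L_{\rm hi}\theta_0|\lesssim1/n$.

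If the coordinates in the middle blocks have independent $N(0,4^{-jb_j})$ priors, the posterior of $L_{\rm mid}\theta$ is $N(\mu(b),s^2(b))$, where
$$
\mu(b)=\sum_{\rm mid}l_iw_iY_i,\qquad s^2(b)=\sum_{\rm mid}\frac{l_i^2w_i}{n\kappa_i^2},\qquad w_i=\frac{n\kappa_i^24^{-jb_j}}{1+n\kappa_i^24^{-jb_j}}\quad(i\in I_j).
$$
Call $b=(b_j)$ *admissible* if $\underline\beta-1/t\le b_j\le\underline\beta+\Delta+1/t$ for all middle $j$. Lemma 2 in the Appendix bounds $\mu(b)$ and $s(b)$ simultaneously for all admissible $b$.

It suffices to find random $b^*$ and $\mu^*$ with two properties, both uniform in $\theta_0$ and $L$.

* **(A)** With probability tending to one, $b^*$ is admissible and $|\mu^*-\mu(b^*)-L_{\rm lo}\theta_0|\le n^{2A\Delta}r$.
* **(B)** The posterior law of $(L\theta-\mu^*)/s(b^*)$ converges weakly to $N(0,1)$ in probability.

Indeed, (B) gives $\hat c_n^L=\mu^*+o_P(s(b^*))$ and shows that $\hat r_n^L/s(b^*)$ tends in probability to a positive constant. By (A) and Lemma 2, with probability tending to one,
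$$
n^{-\rho(\underline\beta+\Delta)}\lesssim\hat r_n^L\lesssim r,
$$
and $|\hat c_n^L-L\theta_0|=O_P(n^{2A\Delta}r)$. On $\Theta^\beta(M)$ we have $\underline\beta\ge\beta$ by Lemma 1. Since $\rho$ is increasing and concave, the theorem follows with $K=2A+\rho'(\beta_-)$.

We work on the event that $|Z_i|\le t$ for all $i<2^{\bar J}$ and that $W\le1$, where $W$ is the variable in Lemma 2. Its probability tends to one uniformly.

**The empirical Bayes posterior.** Take $k=0$, $b_j^*=\beta_{\lfloor at\rfloor}(Y)$ and $\mu^*=\mu(b^*)$. Then (B) holds exactly. We have $|Y_i-\theta_{0,i}|\lesssim ti^p/\sqrt n$. For small $a$, Lemma 1(iii) gives $|b_j^*-\beta_{\lfloor at\rfloor}(\theta_0)|\le1/t$, which proves (A).

**The prior (4).** Assume (5), and enlarge $A$ so that $A(2\beta_-+2p-1)\ge2$. Put
$$
k=\lfloor\epsilon\bar J\rfloor,\qquad m=2^k\asymp n^{\epsilon A},\qquad a=\epsilon^2A/2.
$$
Below, $c$ denotes exponents that may change from line to line but depend only on $\beta_\pm,p,q$. Constants and powers of $t$ are absorbed into $m^c$. By taking $\epsilon$ small, we can make each $m^c$ smaller than any prescribed positive power of $n$. We use this finitely many times.

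**Step 1: the high observations can be ignored.** Let $\Pi'$ be the posterior given only $(X_i)_{i<2^{\bar J}}$. Under $\Pi'$, the conditional law of the high coordinates given the others is that of the prior. Hence
$$
\int(L_{\rm hi}\theta)^2d\Pi'\lesssim n^{-2},\qquad\int n\sum_{\rm high}\kappa_i^2\theta_i^2\,d\Pi'\lesssim n2^{-\bar J(2\beta_-+2p-1)}\le n^{-1}. \tag{17}
$$
The full posterior has a density with respect to $\Pi'$ proportional to
$$
\Lambda(\theta)=\exp\sum_{\rm high}\big(n\kappa_i\theta_iX_i-n\kappa_i^2\theta_i^2/2\big).
$$
Its total variation distance from $\Pi'$ is therefore at most $2\int|\Lambda-1|\,d\Pi'$.

Setting the high coordinates of $\theta_0$ to zero changes the law of $X$ by $o(1)$. After this change the high observations are pure noise, independent of $\Pi'$, and
$$E|\Lambda(\theta)-1|\le\Big(n\sum_{\rm high}\kappa_i^2\theta_i^2\Big)^{1/2}.$$
By (17), the distance tends to zero in probability. It is thus enough to prove (B) for $\Pi'$.

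**Step 2: concentration of the low coordinates.** For middle $j$, the exponent $b_j(\theta)$ depends only on $z=(\theta_i)_{i<m}$. Let $y=(Y_i)_{i<m}$ and $z_0=(\theta_{0,i})_{i<m}$, so that $\|y-z_0\|\le m^cn^{-1/2}$. Let $\pi_m$ be the prior density of $z$. Integrating out the middle coordinates shows that, under $\Pi'$, the density of $z$ is proportional to $e^{-V}$, where
$$
V(z)=\frac n2\sum_{i<m}\kappa_i^2(z_i-y_i)^2-G(z),\qquad G(z)=\log\pi_m(z)+\sum_{j=k}^{\bar J-1}F_j(b_j(z)),
$$
$$
F_j(b_j)=\frac12\sum_{i\in I_j}\big(\log(1-w_i)+nX_i^2w_i\big).
$$
Since $\partial w_i/\partial b_j=-j(\log4)w_i(1-w_i)$ and $nX_i^2\le2n\kappa_i^2\theta_{0,i}^2+2t^2$,
$$
|F_j'|+|F_j''|\lesssim t^4\sum_{i\in I_j}w_i\big(1+n\kappa_i^2\theta_{0,i}^2(1-w_i)\big). \tag{18}
$$
For any $b_j\in[\beta_-,\beta_+]$ we have
$$w_i\lesssim\min\big(1,n4^{-j(\beta_-+p)}\big),\qquad 1-w_i\lesssim\min\big(1,4^{j(\beta_++p)}/n\big).$$
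Summing geometric series gives, for some $\eta>0$ depending only on $\beta_\pm$ and $p$,
$$
\sum_j\sup_{[\beta_-,\beta_+]}\big(|F_j'|+|F_j''|\big)\lesssim t^4\Big(n^{\frac1{2\beta_-+2p}}+n^{1-\frac{\beta_-+p}{\beta_++p}}\Big)\le n^{1-2\eta}.
$$

Let $\mathbb B$ be the closed unit ball around $y$. By (4), $\log\pi_m\le m^c$ everywhere. By Lemma 1(iii), $\log\pi_m$ and its first two derivatives are bounded in norm by $m^c$ on $\mathbb B$. For small $\epsilon$ it follows that
$$
\sup G-\inf_{\mathbb B}G\le n^{1-\eta},\qquad\sup_{\mathbb B}\big(\|\nabla G\|+\|\nabla^2G\|\big)\le n^{1-\eta}. \tag{19}
$$
Put $\ell=\frac n2\min_{i<m}\kappa_i^2$. For small $\epsilon$ we have $\ell/m\ge n^{1-\eta/2}$.

The Gaussian law obtained by dropping $G$ gives $\mathbb B^c$ mass at most $2me^{-\ell/m}$. The first bound in (19) thus implies $\Pi'(z\notin\mathbb B)\to0$. The second implies $\nabla^2V\succeq\ell I$ on $\mathbb B$. If $z^*$ minimizes $V$ over $\mathbb B$, then
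$$
\langle\nabla V(z),z-z^*\rangle\ge\ell\|z-z^*\|^2\qquad(z\in\mathbb B). \tag{20}
$$

The field $(z-z^*)e^{-V(z)}$ has nonnegative flux through $\partial\mathbb B$. By the divergence theorem, the left side of (20) has expectation at most $m$ under $\Pi'(\cdot\mid z\in\mathbb B)$. Markov's inequality now shows that $\Pi'(z\in\mathbb B^*)\to1$ for a ball
$$
\mathbb B^*=\{z:\|z-z^*\|\le m^cn^{-1/2}\}.
$$
Taking $z=y$ in (20), we also get
$$
\|z^*-y\|\le\|\nabla G(y)\|/\ell\le n^{-\eta/2}. \tag{21}
$$

By (21) and Lemma 1(iii), $|b_j(z)-b_j(\theta_0)|\le1/t$ for all middle $j$ and all $z\in\mathbb B^*\cup\{y\}$. For middle $j$ we have $\lfloor at\rfloor\le\lfloor\epsilon j\rfloor\le\bar J$, so $b_j(\theta_0)\in[\underline\beta,\underline\beta+\Delta]$. Therefore $b(z)$ is admissible for all $z\in\mathbb B^*\cup\{y\}$. We set
$$
b^*=b(z^*),\qquad\mu^*=L_{\rm lo}z^*+\mu(b^*).
$$

**Step 3: proof of (A).** We sharpen (21). At the admissible point $b(y)$, Lemma 1(ii) gives, for middle $j$ and $i\in I_j$,
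$$
n\kappa_i^2\theta_{0,i}^2(1-w_i)\le\theta_{0,i}^24^{jb_j}\lesssim n^{2A\Delta}.
$$
Moreover
$$\sum_{\rm mid}w_i\lesssim\sum_j2^j\min\big(1,n4^{-j(\underline\beta+p)}\big)\lesssim n^{1/(2\underline\beta+2p)}.$$
By (18), $\|\nabla G(y)\|\le m^cn^{2A\Delta+1/(2\underline\beta+2p)}$. Since $\|(l_i)_{i<m}\|\le m^c$, the first inequality in (21) gives
$$
|L_{\rm lo}(z^*-z_0)|\le m^c\Big(n^{-1/2}+n^{2A\Delta-1+1/(2\underline\beta+2p)}\Big).
$$
Now
$$
\frac12-\rho(\underline\beta)=\frac d{2\underline\beta+2p},\qquad1-\frac1{2\underline\beta+2p}-\rho(\underline\beta)=\frac{\underline\beta+2p-q-1}{2\underline\beta+2p}.
$$
Both are bounded below by a positive constant, the second by (5). For small $\epsilon$ we conclude that $|L_{\rm lo}(z^*-z_0)|\le n^{2A\Delta}r$, which is (A).

**Step 4: proof of (B).** Under $\Pi'$,
$$
L\theta=L_{\rm lo}z+\mu(b(z))+s(b(z))\,N+L_{\rm hi}\theta,
$$
where $N$ is standard normal and independent of $z$. For $z\in\mathbb B^*$ we have $\max_j|b_j(z)-b_j^*|\le m^cn^{-1/2}$. Lemma 2(iii) then gives
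$$
|L_{\rm lo}z+\mu(b(z))-\mu^*|\le m^cn^{-1/2}.
$$
Also $s(b(z))/s(b^*)\to1$ uniformly on $\mathbb B^*$, because $|\partial\log w_i/\partial b_j|\lesssim t$.

Finally, $s(b^*)\gtrsim n^{-\rho(\beta_+)}$ and $\rho(\beta_+)<1/2$. For small $\epsilon$, the error $m^cn^{-1/2}$ is therefore negligible compared with $s(b^*)$. So is $L_{\rm hi}\theta$, by (17). This proves (B). ∎

## 5 Proofs of the corollaries

**Proof of Corollary 1.** Clearly (b) implies (c). If (a) fails, Theorem 1 gives $\int\overline{\operatorname{cov}}_N\,d\pi\to0$ for any weights. By Fatou's lemma, $\liminf_N\overline{\operatorname{cov}}_N=0$ for $\pi$-almost every pair, so (c) fails.

Assume (a). Then $D_n\to\infty$. Put
$$
E(\theta_0)=\{n\ge3:n^{K\Delta_n(\theta_0)}>\sqrt{D_n}\}.
$$
Theorem 2 gives adaptivity up to $D_n$ and the second part of (6).

For the first part, write $\Delta_n$ as a sum of the nonnegative differences $\beta_k(\theta_0)-\beta_{k+1}(\theta_0)$. The $k$th difference occurs only if $k/A<\log_2n<(k+1)/a$. The sum of $1/(n\log n)$ over such $n\ge3$ is bounded uniformly in $k$. Hence
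$$
\sum_{n\in E(\theta_0)}\frac{\log D_n}{n\log^2n}\le2K\sum_{n\ge3}\frac{\Delta_n(\theta_0)}{n\log n}\lesssim\sum_{k\ge0}\big(\beta_k(\theta_0)-\beta_{k+1}(\theta_0)\big)\le\beta_+-\beta_-.
$$
This proves (6), and (b) follows with $\nu_n=\log D_n/(n\log^2n)$ for $n\ge3$. ∎

**Proof of Corollary 2.** Let $\theta_0\in\Theta_s^\beta(M)$ and $N=\lfloor(2^k-1)/\varrho\rfloor$, with $k$ large. Self-similarity and Lemma 1(ii) give $N^{-2\beta}\lesssim N^{-2\beta_k(\theta_0)}$. Together with Lemma 1(i), this shows that $\beta\le\beta_k(\theta_0)\le\beta+O(1/k)$. Thus $n^{K\Delta_n(\theta_0)}$ is uniformly bounded, and Theorem 2 applies. ∎

## 6 Appendix

**Lemma 1.** *The functions in (3) have the following properties.*

*(i) $\beta_k(\theta)$ lies in $[\beta_-,\beta_+]$ and is nonincreasing in $k$. If $\theta\in\Theta^\beta(M)$ with $\beta\le\beta_+$, then $\beta_k(\theta)\ge\beta$.*

*(ii) If $\theta\in\Theta^{\beta_-}(M)$, then $|\theta_i|\le2\sqrt M\,i^{-1/2-\beta_k(\theta)}$ for all $i<2^k$.*

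*(iii) The gradient and Hessian of $\beta_k$ have norms $O(2^{k(2+2\beta_+)})$, uniformly in $\theta$.*

*Proof.* Part (i) is immediate from the definition. If (ii) fails at $i$, then $|\theta_i|i^{1/2+u_0}=2\sqrt M$ for some $u_0\in(\beta_-,\beta_k(\theta))$. The integrand in (3) vanishes for $u\ge u_0$, so $\beta_k(\theta)\le u_0$, a contradiction. For (iii), each differentiation in a coordinate contributes a factor $O(2^{k(1/2+\beta_+)})$, and there are fewer than $2^k$ coordinates. ∎

**Lemma 2.** *In the notation of Section 4, suppose that $0\le k\le t/(2\beta_++2p)-1$. There is a random variable $W\ge0$ with $E_{\theta_0}W\lesssim r$ such that, for all admissible $b$ and $b'$:*

*(i) $n^{-\rho(\underline\beta+\Delta)}\lesssim s(b)\lesssim r$;*

*(ii) $|\mu(b)-L_{\rm mid}\theta_0|\lesssim n^{2A\Delta}r+W$;*

*(iii) $|\mu(b)-\mu(b')|\lesssim t(1+W)\max_j|b_j-b_j'|$.*

*Proof.* Put $J=t/(2\underline\beta+2p)$ and $u_j=n4^{-j(\underline\beta+p)}=2^{(J-j)(2\underline\beta+2p)}$. Middle blocks have $j\le At$. So for $i\in I_j$, admissibility gives
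$$
w_i\lesssim\min(1,u_j),\qquad1-w_i\lesssim n^{2A\Delta}\min(1,1/u_j).
$$
By the definition of $\mathcal L$ and Lemma 1(ii),
$$
\sum_{i\in I_j}\frac{l_i^2}{n\kappa_i^2}\lesssim\sigma_j^2=r^24^{d(j-J)},\qquad\sum_{i\in I_j}|l_i\theta_{0,i}|\lesssim r\,2^{(J-j)(\underline\beta+q)}.
$$
We have $2\underline\beta+2p=2(\underline\beta+q)+2d$, and both summands are bounded away from zero. The resulting sums over $j$ are therefore geometric on both sides of $J$. This gives $s^2(b)\lesssim r^2$ and
$$
\sum_{\rm mid}(1-w_i)|l_i\theta_{0,i}|\lesssim n^{2A\Delta}r. \tag{22}
$$
For the lower bound in (i), use the middle block $j=\lfloor t/(2\underline\beta+2\Delta+2p)\rfloor$. There $w_i\gtrsim1$, so $s(b)\gtrsim\sigma_j\asymp n^{-\rho(\underline\beta+\Delta)}$.

For the stochastic terms define
$$
W_j=\sup_{x>0}\Big|\sum_{i\in I_j:\,\kappa_i\ge x}\frac{l_iZ_i}{\sqrt n\kappa_i}\Big|,\qquad W=\sum_{j\ge0}\min(1,u_j)W_j.
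$$
Ordering each block by $\kappa_i$ and applying Doob's inequality gives $EW_j\lesssim\sigma_j$. Hence $EW\lesssim r$.

If $f_i\ge0$ is a nondecreasing function of $\kappa_i$ on $I_j$, then writing $f_i=\int_0^\infty\mathbf 1\{f_i>u\}\,du$ shows that
$$
\Big|\sum_{i\in I_j}f_i\frac{l_iZ_i}{\sqrt n\kappa_i}\Big|\le W_j\max_{i\in I_j}f_i. \tag{23}
$$
Part (ii) follows from (22) and from (23) with $f_i=w_i$.

Finally,
$$\frac{\partial\mu}{\partial b_j}=-j(\log4)\sum_{i\in I_j}l_iY_i(w_i-w_i^2).$$
Apply (23) with $f_i=w_i$ and with $f_i=w_i^2$, and use $\sum_i|l_i\theta_{0,i}|\lesssim1$. This gives $\sum_j|\partial\mu/\partial b_j|\lesssim t(1+W)$ on the convex set of admissible $b$, which proves (iii). ∎
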